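\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title[]{Approximate Solutions of Linear Systems\\ along a fixed sequence of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A\in\mathbb R^{n\times n}$ be invertible and $b=Ax$. Steinerberger proved that some sequence of $O_\varepsilon(n)$ orthogonal projections onto the hyperplanes given by the equations takes the origin to a vector $y$ with $\|Ay-b\|\le\varepsilon\|A\|\|x\|$. We show that a deterministic sequence chosen independently of $A$ and $b$ misses this rate by more than any power of $\log n$. For fixed $0<\varepsilon<1$ and large $n$, it needs length at least $n(\log n)^{\alpha\log\log n}$, where $\alpha>0$ is an absolute constant, even if all rows have norm one. For the weaker goal of getting within $\varepsilon\|x\|$ of each hyperplane, we construct one sequence of length $O(n(\log n)^7/\varepsilon^2)$ that works for all $A$ and $b$.
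\end{abstract}

\maketitle

\section{Introduction and Main Result}

\subsection{Setup.} Consider a system $Ax=b$, where $A\in\mathbb R^{n\times n}$ is invertible with rows $a_1,\dots,a_n$. Let $H_i$ be the hyperplane of vectors satisfying the $i$-th equation. A sequence of indices $w_1,\dots,w_k\in\{1,\dots,n\}$ produces the iterates
$$x_0=0,\qquad x_t=x_{t-1}+\frac{b_{w_t}-\ip{a_{w_t}}{x_{t-1}}}{\|a_{w_t}\|^2}\,a_{w_t},$$
so that $x_t$ is the orthogonal projection of $x_{t-1}$ onto $H_{w_t}$. We write $\|A\|$ and $\|A\|_F$ for the operator and Frobenius norms, and $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

Steinerberger \cite{stein} showed that, for $0<\varepsilon<1$, every such system admits a sequence of length $k\le 2\log(1/\varepsilon)\,n/\varepsilon^2$ with
\begin{equation}\label{eq:goal}
\|Ax_k-b\|\le\varepsilon\,\|A\|\,\|x\|.
\end{equation}
This rate is universal in the sense that the bound on $k$ does not involve $A$.

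\subsection{Fixed Sequences.} The sequence in \cite{stein} depends on the system. On the other hand, a uniformly random sequence of length $O(n/\varepsilon^2)$ works for any given system with probability at least $99\%$ (see \S2.1). One might therefore hope that the sequence can be made universal as well, perhaps at the cost of a few logarithms. Our main result rules this out.

\begin{theorem}[Main Result]
There is an absolute constant $\alpha>0$ with the following property. Let $0<\varepsilon<1$ and $n\ge n_0(\varepsilon)$. For every sequence $w_1,\dots,w_k\in\{1,\dots,n\}$ of length
$$k\le n\,(\log n)^{\alpha\log\log n},$$
there are an invertible $A\in\mathbb R^{n\times n}$ with rows of norm one and $b=Ax$ such that
$$\|Ax_t-b\|>\varepsilon\,\|A\|\,\|x\|\qquad\mbox{for all }0\le t\le k.$$
\end{theorem}

\textbf{Remarks.}
\begin{enumerate}
\item The sequence is arbitrary. It need not be periodic or consist of sweeps, and it may repeat indices in any pattern.
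\item The number $\varepsilon$ may be close to 1. In fact, the proof gives $\max_t\|x_t\|=o(\|x\|)$, so the iterates barely leave the origin.
\item The statement is asymptotic, and we obtain $\alpha=1/2000$. It does not cover relaxed projections or rules that inspect $A$ or the residual.
\item If one only asks for $x_k$ to be close to every $H_i$, then a power of $\log n$ is enough. This is Theorem 2 in \S2.3.
\end{enumerate}

\subsection{An Example.} The classical obstruction for the cyclic sequence $1,\dots,n,1,\dots$ is an overdetermined system in the plane. Let $H_i$ be the line through $x$ at angle $\pi i/n$, and let the origin lie on $H_n$. Each step multiplies the error by $\cos(\pi/n)$, so it takes on the order of $n^2$ steps to halve it. The projections rotate the error and hardly shorten it.

This example is fragile, since two consecutive projections onto perpendicular lines solve the system. Theorem 1 requires a slow rotation that survives when every index is used many times, at moments we do not control.

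\section{The Geometry of Fixed Sequences}

We review earlier work (\S2.1), describe the construction behind Theorem 1 (\S2.2), state a positive result (\S2.3) and compare the two (\S2.4).

\subsection{The Kaczmarz method.} Kaczmarz \cite{kac} introduced the iteration with the cyclic order, and Strohmer \& Vershynin \cite{sv} analyzed random orders. The expectation in \cite{stein} that random orders attain the universal rate has since been confirmed.

\begin{thm}[Derezi\'nski \& Dong, \cite{dd}]
If $w_1,\dots,w_k$ are independent and uniform in $\{1,\dots,n\}$, then
$$\mathbb E\,\|Ax_k-b\|^2\le\frac{3n}{k}\,\|A\|^2\|x\|^2.$$
\end{thm}

For the cyclic order we refer to Oswald \& Zhou \cite{oz} and Yu \& Diakonikolas \cite{yd}, and to \cite{evron,swart} for bounds free of the condition number. The closest lower bound is due to Sun \& Ye \cite{sy}, who proved that the cyclic order can be slower than the random one by a factor of order $n^2$. Symmetrized sweeps are treated in \cite{xxs}. These results concern particular orders, and Sun \& Ye ask whether the gap between deterministic and random orders is fundamental. Theorem 1 establishes a gap for the criterion \eqref{eq:goal} and all orders fixed in advance.

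\subsection{Clocks.} Slow rotations can carry a vector through a long orthonormal sequence $e_0,e_1,e_2,\dots$ with little loss. This mechanism appears in work of Paszkiewicz \cite{pas} and Kopeck\'a \& M\"uller \cite{km} on divergent products of projections, where the order is part of the construction. We use it as a clock. Suppose a small component of the iterate points along $e_s$ whenever equation $i$ is used. We can then put a multiple of $e_s$ into the $i$-th row so that the equation appears satisfied each time it is examined.

The difficulty is that the equations turning the clock are used at other moments too, and these uses may stop it. We find a time scale at which a letter has far fewer unwanted uses than uses overall, and hide the unwanted ones behind other clocks. Each round of this recursion divides the number of uses by $\lambda$ and raises the other parameters to a fixed power. There is room for about $\log\log n$ rounds with $\lambda$ a small power of $\log n$, which accounts for the bound in Theorem 1.

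\subsection{A Distance Estimate.} Our second result is an explicit construction.

\begin{theorem}
For all $n\ge2$ and $0<\varepsilon<1$, there is a sequence $w_1,\dots,w_k$ with
$$k\lesssim\frac{n(\log n)^7}{\varepsilon^2}$$
such that, for every invertible $A\in\mathbb R^{n\times n}$ and every $b=Ax$,
$$\max_{1\le i\le n}\dist(x_k,H_i)\le\varepsilon\|x\|.$$
In particular, $\|Ax_k-b\|\le\varepsilon\|A\|_F\|x\|$.
\end{theorem}

The sequence consists of nested palindromes, arranged according to Bennett's strategy for reversible computation \cite{ben}. The proof applies to any $n$ closed affine subspaces of a real Hilbert space with a common point $x$.

\subsection{Comparison.} For $\varepsilon\le1/4$, Theorem 2 is optimal up to the logarithmic factor. In any sequence, some two indices are together used $m\le2k/n$ times. Let them describe two lines in a plane containing $x$, with the origin on one of them, and make all other rows orthogonal to this plane. If the angle between the lines satisfies $\sin^2\theta=1/(m+2)$, then the distance from $x_k$ to one of them is at least
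$$\sin\theta\cos^m\theta\,\|x\|\ge\frac{\|x\|}{\sqrt{e(m+2)}}.$$
This forces $k\ge n/(10\varepsilon^2)$.

The two theorems are compatible because the residual in Theorem 1 is spread over almost all equations. Each equation is nearly satisfied, yet $\|Ax_t-b\|$ stays close to $\|A\|\|x\|$.

\begin{quote}
\textbf{Open Problem.} For fixed $\varepsilon$, is there a sequence of length $n(\log n)^{O(\log\log n)}$ that achieves \eqref{eq:goal} for all $A$ and $b$?
\end{quote}

\section{Proofs}

\subsection{Palindromes.} For a contraction $T$, let $L_T(u)=\|u\|^2-\|Tu\|^2$ be its loss at $u$. A contraction $S$ is \emph{positive} if it is symmetric and positive semidefinite. In that case
\begin{equation}\label{eq:pos}
\|u-Su\|^2\le\ip{(I-S)u}{u}\le L_S(u).
\end{equation}
We call two contractions $T,T'$ \emph{close} if, for all $u,v$,
$$|\ip{Tu}{T'v}-\ip uv|\le27\,(L_T(u)+L_{T'}(v)).$$
Every $T$ is close to itself, by Cauchy--Schwarz for $I-T^TT$. Losses telescope, so if $T_1,T_1'$ are close and $T_2,T_2'$ are close, then so are $T_2T_1,T_2'T_1'$. Expanding the square shows that close contractions satisfy
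\begin{equation}\label{eq:close}
\|Tu-T'v\|^2\le\|u-v\|^2+53\,(L_T(u)+L_{T'}(v)).
\end{equation}

\begin{lemma}\label{lem:pal}
If $S_1,S_2$ are positive contractions, then $S_2S_1$ and $S_1S_2$ are both close to $S_1S_2S_2S_1$.
\end{lemma}

\begin{proof}
Put $|u|_i^2=\ip{(I-S_i)u}{u}\le\|u\|^2$. Let $T$ be one of the three products, and apply its factors to $u$ one at a time. By \eqref{eq:pos}, the steps have total length at most $2L_T(u)^{1/2}$. Also, a vector to which $S_i$ is applied has seminorm $|\cdot|_i$ at most $L_T(u)^{1/2}$. Hence every vector $u'$ along the way satisfies $|u'|_i\le3L_T(u)^{1/2}$ for $i=1,2$.

We pass from $\ip uv$ to $\ip{Tu}{T'v}$ in six steps. Each changes the inner product by a term $\ip{(I-S_i)u'}{v'}$, of size at most $9L_T(u)^{1/2}L_{T'}(v)^{1/2}$.
\end{proof}

\subsection{Proof of Theorem 2.}
\begin{proof}
Repeating an equation if necessary, we assume that there are $2^J\le 2n$ equations. The error $x_t-x$ evolves by linear orthogonal projections $P_i$, and $\dist(x_t,H_i)=\|(I-P_i)(x_t-x)\|$.

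Let $B$ be a set of positive integers. We define a product $T_B(g)$ for each dyadic interval $g\subset\{1,\dots,2^J\}$, starting with $T_B(\{i\})=P_i$. If $|g|=2^j>1$ and $g$ has left and right halves $g^-,g^+$, put $U=T_B(g^+)T_B(g^-)$ and
$$T_B(g)=\begin{cases}U^TU&\mbox{if }j\in B,\\ U&\mbox{otherwise.}\end{cases}$$
This product has at most $2^{|B|}|g|$ factors.

A \emph{move} inserts or deletes an element $j$ of $B$, and is allowed if $j=1$ or $j-1\in B$. If $B,B'$ differ by a move, then $T_B(g)$ and $T_{B'}(g)$ are close, and so are their transposes. Indeed, they are equal for $|g|<2^j$, Lemma \ref{lem:pal} applies for $|g|=2^j$, and larger $g$ follow by taking products.

Choose $r$ with $J\le2^r<2J$. Following Bennett \cite{ben}, one gets from $\emptyset$ to $\{2^r\}$ in $N=3^r$ moves through sets of at most $r+1$ elements: reach $\{2^{r-1}\}$, repeat these moves shifted by $2^{r-1}$, and then undo the first moves. Call the sets $B_0,\dots,B_N$. Every $1\le j\le J$ lies in one of them. Define
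$$T_\nu=T_{B_\nu}(\{1,\dots,2^J\}),\qquad V=(T_N^TT_N)\cdots(T_0^TT_0).$$
We claim that, for all $y$ and $i$,
\begin{equation}\label{eq:dist}
\|(I-P_i)y\|^2\lesssim J^2N\,L_V(y).
\end{equation}
Put $y_0=y$, $y_{\nu+1}=T_\nu^TT_\nu y_\nu$ and $L_\nu=L_{T_\nu}(y_\nu)$. Then $\sum_\nu L_\nu\le L_V(y)$, and $\|y_{\nu+1}-y_\nu\|^2\le L_\nu$ by \eqref{eq:pos}. Let $g_1,\dots,g_{s-1}$ be the left halves skipped when descending from the full interval to $g_s=\{i\}$, so that $s\le J+1$. For $0\le m\le s$, put
$$z_\nu^m=T_{B_\nu}(g_m)\cdots T_{B_\nu}(g_1)\,y_\nu.$$
These are the first factors applied in $T_\nu$, so their loss is at most $L_\nu$. Now \eqref{eq:close} gives $\|z^m_{\nu+1}-z^m_\nu\|^2\le54(L_\nu+L_{\nu+1})$, and therefore
$$\|z^m_\nu-z^m_0\|^2\lesssim N L_V(y)\qquad\mbox{for all }m,\nu.$$
For each $m\ge1$ there is a $\nu$ for which $T_{B_\nu}(g_m)$ is positive, and for this $\nu$ we have $\|z_\nu^m-z_\nu^{m-1}\|^2\le L_\nu$. It follows that $\|z_0^m-z_0^{m-1}\|^2\lesssim NL_V(y)$. Since $z^0_0=y$ and $z_0^s$ lies in the range of $P_i$, this proves \eqref{eq:dist}.

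Our sequence is the one that spells $S^d$, where $S=V^TV$. The final error is $-S^dx$, and
$$L_V(S^dx)=\ip{(I-S)S^{2d}x}{x}\le\frac{\|x\|^2}{2d+1}.$$
By \eqref{eq:dist}, some $d\lesssim J^2N/\varepsilon^2$ suffices. The product $S$ has $O(NJn)$ factors, so
$$k\lesssim J^3N^2n/\varepsilon^2\lesssim J^{3+2\log_23}\,n/\varepsilon^2,$$
and $3+2\log_23<7$.
\end{proof}

\subsection{Energy.} We turn to Theorem 1. A \emph{word} is a sequence $w=w_1\dots w_k$ of letters. Its positions are called times, an interval is a set of consecutive times, and a \emph{target} is a vector $f\in\mathbb R^k$. We write $1_I$ for the indicator of $I$.

Suppose that each letter $i$ carries a vector $a_i$ in a Euclidean space, with $\|a_i\|\le1$. A \emph{path} with coefficients $c\in\mathbb R^k$ is a sequence $y_t=y_{t-1}+c_ta_{w_t}$. The \emph{response} to $f$ is the path with
$$y_0=0,\qquad c_t=f_t-\ip{a_{w_t}}{y_{t-1}}.$$
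We write $c=Kf$ for its coefficients, which depend linearly on $f$. For unit vectors and $f_t=b_{w_t}$, the response is the Kaczmarz iteration. Summing the increments of $\|y_t\|^2$ gives a form of the standard identity for the triangular part of a Gram matrix (see \cite{oz,yd}):
\begin{equation}\label{eq:energy}
E(f)^2:=2\ip{Kf}{f}=\|y_k\|^2+\sum_t(2-\|a_{w_t}\|^2)\,c_t^2.
\end{equation}
Thus $E$ is a Euclidean norm. We also use the norm $E^*(f)=\max_tE(f1_{[1,t]})$.

\begin{lemma}\label{lem:energy}
The following hold.
\begin{enumerate}
\item[(a)] $\|Kf\|\le E(f)\le E^*(f)\le2\|f\|$, and the response has $\|y_t\|\le E(f1_{[1,t]})$.
\item[(b)] $E(f)$ and $E^*(f)$ are unchanged if we delete the times outside an interval supporting $f$, or times at which both $a_{w_t}$ and $f_t$ vanish.
\item[(c)] If the support of $g$ comes after that of $f$, then $|\ip{Kf}{g}|\le E(f)E(g)$.
\item[(d)] For every path, with any starting point,
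$$E^*(f)^2\lesssim\max_{0\le t\le k}\|y_t\|^2+\|c\|^2+\sum_t\left(f_t-\ip{a_{w_t}}{y_{t-1}}\right)^2.$$
\end{enumerate}
\end{lemma}

\begin{proof}
The response up to time $t$ depends only on $f1_{[1,t]}$, and it vanishes before the support of $f$. Together with the formula $E(f)^2=2\ip{Kf}f$, this gives (b). Part (a) follows from \eqref{eq:energy} and $E(f)^2\le2\|Kf\|\|f\|$. The inner product associated with $E$ is $\ip{Kf}g+\ip{Kg}f$, and in (c) the second term is zero.

For (d), write $f=f'+f''+f'''$ with
$$f'_t=c_t+\ip{a_{w_t}}{y_{t-1}-y_0},\qquad f''_t=\ip{a_{w_t}}{y_0}.$$
The response to $f'$ is $y_t-y_0$, so $E(f')^2\le\|y_k-y_0\|^2+2\|c\|^2$. If $y''$ is the response to $f''$, then $E(f'')^2=2\ip{y''_k}{y_0}\le2E(f'')\|y_0\|$. Finally, $f'''_t=f_t-\ip{a_{w_t}}{y_{t-1}}-c_t$ is handled by (a). The same argument applies to every initial segment of the word.
\end{proof}

\subsection{Machines.} A family of vectors $(a_i)$ is \emph{Bessel} if $\sum_i\ip{a_i}{v}^2\le\|v\|^2$ for all $v$. A \emph{machine} for a target $f$ consists of
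\begin{itemize}
\item a set $D$ of letters, called drivers,
\item vectors $a_i$ of norm at most 1 such that $(a_i)_{i\notin D}$ is Bessel, and
\item a path with $y_0=0$ and $c_t=0$ whenever $w_t\notin D$.
\end{itemize}
Its \emph{size} is $|D|$ and its \emph{cost} is
$$\max_t\|y_t\|^2+\sum_{w_t\in D}\left(c_t^2+\ip{a_{w_t}}{y_{t-1}}^2\right)+\sum_{w_t\notin D}\left(f_t-\ip{a_{w_t}}{y_{t-1}}\right)^2.$$
Projecting all vectors onto the span of the drivers does not change the cost, so we may always assume that
\begin{equation}\label{eq:trace}
\sum_{i\notin D}\|a_i\|^2\le|D|.
\end{equation}
A machine \emph{on} a set $S$ of letters is a machine for the subword formed by these letters and the corresponding part of the target. The remaining letters are given the zero vector.

Only drivers move the path, and this allows us to add machines.

\begin{lemma}\label{lem:sum}
Let $f=f^1+\dots+f^m$, where $f^j_t=0$ unless $w_t\in S_j$, and no letter lies in more than $Q$ of the sets $S_j$. Suppose that $f^j$ has a machine of size at most $R$ and cost at most $\gamma_j$ on every subset of $S_j$. Then $f$ has a machine on $\bigcup_j S_j$ of size at most $mR$ and cost at most $Q\sum_j\gamma_j$, whose drivers satisfy
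\begin{equation}\label{eq:drivers}
\sum_{i\in D}\ip{a_i}v^2\le R\|v\|^2\qquad\mbox{for all }v.
\end{equation}
\end{lemma}

\begin{proof}
Choose, one after another, machines $(D_j,a^j,y^j)$ for $f^j$ on $S_j\setminus(D_1\cup\dots\cup D_{j-1})$, in mutually orthogonal spaces. Put $D=\bigcup_jD_j$ and
$$y_t=Q^{1/2}\sum_jy_t^j,\qquad a_i=a_i^j\quad(i\in D_j),\qquad a_i=Q^{-1/2}\sum_ja_i^j\quad(i\notin D).$$
For $i\notin D$, the sum defining $a_i$ has at most $Q$ nonzero terms. For $w_t=i$, the same is true of
$$f_t-\ip{a_i}{y_{t-1}}=\sum_j\left(f^j_t-\langle a_i^j,y^j_{t-1}\rangle\right).$$
Cauchy--Schwarz gives the Bessel property and the bound on the cost. The drivers form mutually orthogonal groups of at most $R$ vectors, which gives \eqref{eq:drivers}.
\end{proof}

Next, we turn a target of small energy into a machine by importance sampling, in the spirit of Maurey's empirical method.

\begin{lemma}\label{lem:sample}
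Suppose that no letter occurs more than $Q$ times, that $\|a_i\|\le1$ and that $\sum_i\|a_i\|^2\le R$, where $R\ge1$. Let $(a_i)_{i\in O}$ be Bessel and let $f_t=0$ for $w_t\notin O$. If $\|f\|^2\le N$ and $E^*(f)^2\le\delta^2N$ with $0<\delta\le1$, then $f$ has a machine of size $O(Q^2R^2)$ and cost $O(\delta N)$. In this machine, non-drivers outside $O$ carry the zero vector.
\end{lemma}

\begin{proof}
Let $y$ be the response to $f$ and $c=Kf$, so that $\|c\|^2$ and all $\|y_t\|^2$ are at most $\delta^2N$. Put each letter $i$ into $D$ independently with probability $\theta_i=\min(1,Q^2R\|a_i\|^2)$. For drivers, set
$$\tilde a_i=(\delta/\theta_i)^{1/2}a_i,\qquad\tilde c_t=(\delta\theta_{w_t})^{-1/2}c_t,$$
and note that $\|\tilde a_i\|\le1$. A non-driver keeps its vector if it lies in $O$, and gets $0$ otherwise. The resulting path $\tilde y$ satisfies
$$\tilde y_t-y_t=\sum_{s\le t,\ a_{w_s}\ne0}\left(\frac{1_{w_s\in D}}{\theta_{w_s}}-1\right)c_sa_{w_s}.$$
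The $s$-th term has mean zero and second moment at most $c_s^2/(Q^2R)$. Split the sum into $Q$ sums, according to whether $s$ is the first, second, \dots\ occurrence of its letter. Each has independent terms, so Doob's $L^2$ inequality and Cauchy--Schwarz give
$$\mathbb E\max_t\|\tilde y_t-y_t\|^2\le\frac{4\delta^2N}{QR}.$$
Moreover, $\mathbb E|D|\le Q^2R^2$, $\mathbb E\sum_i\|\tilde a_i\|^2\le2R$, $\mathbb E\|\tilde c\|^2\le\delta N$ and
$$\mathbb E\sum_{w_t\in D}\ip{\tilde a_{w_t}}{y_{t-1}}^2\le\delta\|f-c\|^2\le4\delta N.$$
By Markov's inequality, there is an outcome in which all five quantities are at most six times these bounds. For this outcome,
$$\sum_t\ip{\tilde a_{w_t}}{\tilde y_{t-1}-y_{t-1}}^2\le Q\sum_i\|\tilde a_i\|^2\cdot\max_t\|\tilde y_t-y_t\|^2\lesssim\delta^2N.$$
For a non-driver, $f_t-\ip{\tilde a_{w_t}}{y_{t-1}}$ equals $c_t$ or $0$. Hence the cost is $O(\delta N)$.
\end{proof}

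\subsection{The Clock.} The following lemma is the main step. In it, each letter has a home interval $I_j$, and its uses in the rest of $W$ can already be hidden.

\begin{lemma}\label{lem:clock}
Let $q\ge2$ be an integer, $M=q^{12}$ and $\ell,R\ge1$. Suppose that no letter occurs more than $q$ times in $w$. Let the interval $W$ be divided into consecutive intervals $I_1,\dots,I_M$ of at most $\ell$ times each. Let the letters be divided into sets $S_1,\dots,S_M$ such that each letter of $S_j$ occurs in $I_j$.

Let $u_j$ be the word formed by the occurrences of $S_j$ in $W\setminus I_j$. If, for each $j$, the constant target $1$ on $u_j$ has a machine of size at most $R$ and cost at most $q^{-62}\ell$, then $1_W$ has a machine of size $O(q^{26}R^2)$ and cost $O(M\ell/q)$.
\end{lemma}

\begin{proof}
\emph{Step 1: weak and strong indices.} Note that $|S_j|\le\ell$. Place the given machines in mutually orthogonal spaces, and let $D_j$ and $(a_i)_{i\in S_j}$ be their drivers and vectors. Letters absent from $u_j$ get the vector $0$. Put $O_j=S_j\setminus D_j$, and let $\chi_j(I)$ be the indicator of $\{t\in I:w_t\in O_j\}$.

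Let $K_j,E_j,E_j^*$ refer to the word $w$ with these vectors on $S_j$ and zero vectors elsewhere. By Lemma \ref{lem:energy}(d) applied to $u_j$, the triangle inequality and Lemma \ref{lem:energy}(b),
\begin{equation}\label{eq:light}
E^*_j(\chi_j(I))\lesssim q^{-31}\sqrt\ell\qquad\mbox{for every interval }I\subset W\setminus I_j.
\end{equation}
Define $\beta_j\in[0,2]$ by
$$\beta_j\ell=\ip{K_j\chi_j(I_j)}{\chi_j(I_j)}=\tfrac12E_j(\chi_j(I_j))^2.$$
We call $j$ \emph{weak} if $\beta_j\le q^{-2}$ and \emph{strong} otherwise. Informally, a weak index is already hidden on $I_j$, while a strong index is able to turn a clock.

\emph{Step 2: the clock.} Divide the strong indices, in order, into at most $q^2$ batches of size $q^{10}$, the last possibly shorter. The first $q^8$ indices of a batch (or all of them, if there are fewer) are \emph{motors}, and the others are \emph{readers}.

Take a new space with orthonormal basis $e_0,\dots,e_{q^2}$, and put $\rho=q^5\sqrt\ell$ and $z_0=\rho e_0$. If $j$ is the $m$-th motor of the $s$-th batch, let
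$$z_j=\rho\cos\left(\frac{\pi m}{2q^8}\right)e_{s-1}+\rho\sin\left(\frac{\pi m}{2q^8}\right)e_s.$$
For all other $j$, let $z_j=z_{j-1}$. Then $\|z_j\|=\rho$ and $d_j:=\|z_j-z_{j-1}\|\le2q^{-3}\sqrt\ell$. Define a vector $\tau_j$ and numbers $\kappa_j,\sigma_j$ by
$$\begin{array}{l|ccc}
&\tau_j&\kappa_j&\sigma_j\\ \hline
\mbox{weak}&0&1&1\\
\mbox{reader}&z_j/\rho^2&0&1\\
\mbox{motor}&(z_j-z_{j-1})/(d_j\sqrt\ell)&d_j/(\beta_j\sqrt\ell)&0
\end{array}$$
A motor has $\kappa_j\le2/q$ and $\ip{\tau_j}{z_j}=d_j/(2\sqrt\ell)\le q^{-3}$. Hence, in all three cases, $\|\tau_j\|\le\ell^{-1/2}$ and
\begin{equation}\label{eq:table}
\kappa_j\beta_j\ell\,\tau_j=z_j-z_{j-1},\qquad\kappa_j^2\beta_j\lesssim q^{-2},\qquad\kappa_j+\ip{\tau_j}{z_j}=\sigma_j+O(1/q).
\end{equation}
Put $\hat a_i=a_i+\tau_j$ for $i\in O_j$ and $\hat a_i=a_i$ for $i\in D_j$. Let $O$ be the union of the sets $O_j$ with $\sigma_j=1$, and let $f$ be the indicator of $\{t\in W:w_t\in O\}$.

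\emph{Step 3: a path that follows the clock.} Consider the targets
$$g_j=\kappa_j\chi_j(I_j)+g_j',\qquad g_j'=\sum_{h\ne j}\left(\sigma_j-\ip{\tau_j}{z_h}\right)\chi_j(I_h).$$
The coefficients in $g'_j$ are $O(q^5)$, so \eqref{eq:light} and \eqref{eq:table} give
\begin{equation}\label{eq:g}
E_j^*(g'_j)\lesssim q^{-14}\sqrt\ell,\qquad E_j(\kappa_j\chi_j(I_j))\lesssim\sqrt\ell/q.
\end{equation}
Let $\hat y$ be the path on $W$, for the vectors $\hat a_i$, that starts at $z_0$ and has coefficients $c=\sum_jK_jg_j$. The summands have disjoint supports, so $\|c\|^2\lesssim M\ell/q^2$. The component of $\hat y$ in the space of the $j$-th machine is the response $y^j$ to $g_j$. Its component in the new space is
$$\zeta_t=z_0+\sum_j\ip{K_jg_j}{\chi_j(W\cap[1,t])}\tau_j.$$
We claim that
\begin{equation}\label{eq:track}
\|\zeta_{t-1}-z_h\|+\|\zeta_t-z_h\|\lesssim\sqrt\ell/q\qquad\mbox{for }t\in I_h.
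\end{equation}
Since $\|\chi_j(W)\|^2\le q\ell$, each $g_j'$ contributes $O(q^{-13}\sqrt\ell)$ to $\zeta$, by \eqref{eq:g}. The contribution of $\kappa_j\chi_j(I_j)$ depends on the position of $j$.
\begin{itemize}
\item For $j>h$ it is zero.
\item For $j<h$ it is $\kappa_j\beta_j\ell\,\tau_j=z_j-z_{j-1}$, plus a term from the times after $I_j$. That term is $O(q^{-31}\sqrt\ell)$ by Lemma \ref{lem:energy}(c) and \eqref{eq:light}.
\item For $j=h$ its norm is at most $2\ell\kappa_h\|\tau_h\|\le4\sqrt\ell/q$.
\end{itemize}
Summing over the $q^{12}$ indices and using the bound on $d_h$ proves \eqref{eq:track}.

Let $t\in I_h$. If $w_t\in O_j$, then \eqref{eq:track} and \eqref{eq:table} give
$$\ip{\hat a_{w_t}}{\hat y_{t-1}}=(g_j)_t-c_t+\ip{\tau_j}{z_h}+O(1/q)=f_t-c_t+O(1/q).$$
If $w_t\in D_j$, then this inner product equals $-c_t$, and $f_t=0$.

For $j\ne h$, the interval $[1,t]$ contains all of $I_j$ or none of it. So $\|y^j_t\|\lesssim\sqrt\ell/q$ by Lemma \ref{lem:energy}(a) and \eqref{eq:g}, while $\|y_t^h\|\lesssim\sqrt\ell$. Since $\rho^2=M\ell/q^2$, we conclude that
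\begin{equation}\label{eq:cheap}
\max_t\|\hat y_t\|^2+\|c\|^2+\sum_{t\in W}\left(f_t-\ip{\hat a_{w_t}}{\hat y_{t-1}}\right)^2\lesssim\frac{M\ell}{q^2}.
\end{equation}

\emph{Step 4: sampling.} The readers of the $s$-th batch have $\tau_j=e_s/\rho$, and together they own at most $q^{10}\ell=\rho^2$ letters. Therefore the vectors $\hat a_i/\sqrt2$ with $i\in O$ are Bessel. All vectors $\hat a_i/\sqrt2$ have norm at most 1, and their squared norms sum to $O(MR)$ by \eqref{eq:trace}.

For these vectors, \eqref{eq:cheap} and Lemma \ref{lem:energy}(b),(d), applied to the path $\sqrt2\,\hat y$, give $E^*(f)^2\lesssim M\ell/q^2$ in the whole word $w$. Lemma \ref{lem:sample} with $\delta=1/q$ yields a machine for $f$ of size $O(q^2M^2R^2)$ and cost $O(M\ell/q)$.

Declare the remaining letters of $\bigcup_jD_j$ to be drivers as well, with zero vectors and coefficients. The targets $f$ and $1_W$ then differ on non-drivers only at letters belonging to motors. There are at most $q^{10}$ motors, so these letters occur at most $q^{11}\ell=M\ell/q$ times. The same machine therefore works for $1_W$.
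\end{proof}

\subsection{Choosing the Scale.} Lemma \ref{lem:clock} can be applied to an arbitrary word once each use of each letter is viewed at a suitable scale.

\begin{lemma}\label{lem:scale}
There is an absolute constant $p_0$ with the following property. Let $r\ge0$, $\lambda\ge2$ and $p\ge\max(\lambda,p_0)$ be integers. Suppose that each letter occurs at most $p$ times in $w$, and fewer than $\lambda^r$ times in an interval $I$. Then $1_I$ has a machine of size at most $p^{\lambda\cdot1000^r}$ and cost at most $|I|/p$.
\end{lemma}

\begin{proof}
We use induction on $r$. For $r=0$ the interval is empty. Let $r\ge1$, $q=p^4$ and $M=q^{12}$. If $|I|\le M^\lambda$, we make every letter occurring in $I$ a driver and use zero vectors, at no cost.

Otherwise, identify $I$ with the integers in $(0,|I|]$. For $0\le m\le\lambda$, cut $(0,|I|]$ into $M^m$ half-open pieces of equal length. These pieces form an $M$-ary tree, and a piece at level $m$ contains at most $2|I|/M^m$ times.

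Call a piece $W$ at level $m<\lambda$ \emph{good} for the letter $i$ if $i$ occurs in $W$ and some child of $W$ misses fewer than $\lambda^{r-1}$ of these occurrences. In that case, we call a child with the most occurrences of $i$ its home in $W$.

Every occurrence of $i$ in $I$ lies in a good piece. Otherwise, each of the $\lambda$ steps down the tree towards this occurrence would discard at least $\lambda^{r-1}$ occurrences of $i$, and there are fewer than $\lambda^r$ in all.

Let $S_W$ be the set of letters for which $W$ is good and no ancestor of $W$ is good. Then $1_I$ is the sum of the indicators of $\{t\in W:w_t\in S_W\}$, and each letter lies in at most $p$ of the sets $S_W$.

Fix $W$ at level $m$, and restrict $w$ to any subset of $S_W$. We apply Lemma \ref{lem:clock} with $\ell=2|I|/M^{m+1}$, dividing the letters according to their homes. Each word $u_j$ has length at most $q\ell$, and each letter occurs in it fewer than $\lambda^{r-1}$ times. The induction hypothesis, with $q^{64}=p^{256}$ in place of $p$, supplies the required machines with
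$$R=p^{256\lambda\cdot1000^{r-1}}.$$
We obtain a machine of size $O(p^{104}R^2)$ and cost $O(|I|/(qM^m))$.

There are $M^m$ pieces at level $m$, and at most $M^\lambda=p^{48\lambda}$ pieces at levels $m<\lambda$. Lemma \ref{lem:sum} now gives a machine for $1_I$ with
$$\mbox{size}\lesssim p^{48\lambda+104}R^2\le p^{612\lambda\cdot1000^{r-1}},\qquad\mbox{cost}\lesssim\frac{p\lambda|I|}{q}\le\frac{|I|}{p^2}.$$
The implied constants are absolute, so they are absorbed if $p_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem 1.}
\begin{proof}
Let $n$ be large, and put
$$r=\left\lfloor\frac{\log\log n}{25}\right\rfloor,\quad\lambda=2^r,\quad Q=\lambda^r,\quad p=Q^6,\quad R=p^{\lambda\cdot1000^r},\quad h=\lceil\log_2R\rceil.$$
Then $h\lesssim r^2\,2000^r\lesssim(\log n)^{1/3}$. Hence $h=o(Q)$ and $(2QR)^h=n^{o(1)}$. With $\alpha=1/2000$, the hypothesis on $k$ implies $k\le n\sqrt Q$. All estimates below are uniform in the word $w$.

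\emph{Step 1: reducing the errors.} Let $S_0$ be the set of indices in $\{1,\dots,n\}$ used fewer than $Q$ times, so that $|S_0|\ge n-n/\sqrt Q$. Let $f^0$ be the indicator of their occurrences. For $j\le h$, we construct decreasing sets $S_j$ and targets $f^j$, supported on the occurrences of $S_j$, such that
\begin{itemize}
\item $|f^j_t|\le2^{-j}$ for all $t$, and
\item $[1,k]$ splits into at most $(2QR)^j$ intervals on each of which $f^j_t$ depends only on $w_t$.
\end{itemize}
Suppose that $S_j,f^j$ are given. Let $I$ be one of these intervals, and take any set of letters of $S_j$ occurring in $I$. Lemma \ref{lem:scale} gives a machine for $1_I$ on this set. Multiply the vector of each non-driver by the value that $2^jf^j$ takes at its occurrences in $I$, and multiply the path and its coefficients by $2^{-j}$. The result is a machine for $f^j1_I$ of size at most $R$ and cost at most $4^{-j}|I|/p$.

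By Lemma \ref{lem:sum}, $f^j$ has a machine $(D_j,a^j,y^j)$ on $S_j$ that satisfies \eqref{eq:trace} and \eqref{eq:drivers}, with
$$|D_j|\le R(2QR)^j,\qquad\mbox{cost}\le4^{-j}Qk/p.$$
Let $S_{j+1}$ consist of the letters $i\in S_j\setminus D_j$ for which
$$\|a_i^j\|^2\le\frac1{4hR}\qquad\mbox{and}\qquad|f_t^j-\langle a_i^j,y^j_{t-1}\rangle|\le2^{-j-1}\quad\mbox{whenever }w_t=i.$$
On the occurrences of these letters, put $f^{j+1}_t=f^j_t-\langle a^j_{w_t},y^j_{t-1}\rangle$. The path $y^j$ moves at most $Q|D_j|$ times, so $f^{j+1}$ has both required properties.

By \eqref{eq:trace} and the bound on the cost,
$$|S_j\setminus S_{j+1}|\le(1+4hR)|D_j|+4Qk/p.$$
Summing over $j<h$ shows that $O=S_h$ has $(1-o(1))n$ elements.

\emph{Step 2: the system.} Place the $h$ machines in mutually orthogonal spaces, and add further orthonormal vectors $e_0,e_1,\dots,e_n$. Put $\rho=\sqrt{n/Q}$ and
$$v_i=\begin{cases}\sqrt R\,\left(a_i^0+\dots+a_i^{h-1}+e_0/\rho\right)&\mbox{if }i\in O,\\ a_i^j/2&\mbox{if }i\in D_j,\\ 0&\mbox{otherwise.}\end{cases}$$
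The sets $O,D_0,\dots,D_{h-1}$ are disjoint, and $\|v_i\|^2\le1/4+R/\rho^2<1$. Thus
$$a_i=v_i+(1-\|v_i\|^2)^{1/2}\,e_i\qquad(1\le i\le n)$$
are linearly independent unit vectors. We identify their span with $\mathbb R^n$, let $A$ be the matrix with these rows, and put $b_i=\sqrt R$ for $i\in O$ and $b_i=0$ otherwise.

Since $\ip{a_i}{\rho e_0}=b_i$, the solution $x$ is the projection of $\rho e_0$ onto the span. In particular, $\|x\|\le\rho$. To bound $\|A\|$, we treat separately the $e_0$ components, the vectors $a^j_i$ with $i\in O$, the drivers and the $e_i$ components. The Bessel property and \eqref{eq:drivers} give
$$\|A\|\le\|b\|/\rho+\sqrt{hR}+\sqrt R+1.$$
Here $\|b\|/\rho=(1-o(1))\sqrt{QR}$ and $h=o(Q)$, so
\begin{equation}\label{eq:norm}
\|A\|\|x\|\le\|A\|\rho\le(1+o(1))\|b\|.
\end{equation}

\emph{Step 3: the iterates stay near the origin.} The sequence $x_t$ is the response to the target $f_t=b_{w_t}$ for the vectors $a_i$. Let $c$ be the sum of the coefficient vectors of the $h$ machines, which have disjoint supports. Let $y$ be the path for the vectors $a_i$ that starts at $0$ and has coefficients $2c$.

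The component of $y$ in the $j$-th space is $y^j$, and its $e_0$ component vanishes. Its $e_i$ component is at most $2\sum_{w_s=i}|c_s|$ in absolute value, and it vanishes unless $i$ is a driver. Consequently,
$$f_t-\ip{a_{w_t}}{y_{t-1}}=\begin{cases}\sqrt R\,f^h_t&\mbox{if }w_t\in O,\\ -\frac12\langle a^j_{w_t},y^j_{t-1}\rangle+O\left(\sum_{w_s=w_t}|c_s|\right)&\mbox{if }w_t\in D_j,\\ 0&\mbox{otherwise.}\end{cases}$$
The costs of the machines sum to at most $2Qk/p$, and each driver occurs fewer than $Q$ times. Also, $R4^{-h}\le1/R\le1/p$. Lemma \ref{lem:energy}(a),(d) therefore give
$$\max_t\|x_t\|^2\le E^*(f)^2\lesssim Q^2\cdot\frac{Qk}p+R4^{-h}k\lesssim\frac k{Q^3}=o(\rho^2).$$
Together with \eqref{eq:norm}, this shows that, for all $0\le t\le k$,
$$\|Ax_t-b\|\ge\|b\|-\|A\|\|x_t\|\ge(1-o(1))\,\|A\|\rho\ge(1-o(1))\,\|A\|\|x\|.$$
Since $x\neq0$, the right-hand side exceeds $\varepsilon\|A\|\|x\|$ for large $n$. Finally, $\|x\|\ge\|b\|/\|A\|\ge(1-o(1))\rho$, which justifies Remark (2).
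\end{proof}

\end{document}
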